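# When Do Lovász–Schrijver Lower Bounds Survive the Reduction to Vertex Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of applying the LS+ method to a Boolean constraint satisfaction instance. One starts from the linear programming relaxation of the instance, and the other from the Vertex Cover relaxation of its FGLSS graph.

Schoenebeck, Trevisan and Tulsiani remark that the second way may be stronger. Feige and Ofek ask how many rounds on a 3CNF formula are needed to match the Theta function of its graph.

We determine, for every finite Boolean constraint language with constants allowed, whether passing to the graph can save more than a constant factor in the rounds needed to refute an instance. It can, unless the language is Horn, dual Horn or bijunctive, or each tuple of each of its relations is singled out by one coordinate. For 3SAT the loss is as large as possible: there are formulas with $n$ variables that survive $\Omega_\varepsilon(n)$ rounds, while one round on the graph certifies that at most a $7/8+\varepsilon$ fraction of the clauses can be satisfied. For 3XOR, one round on the graph can do the work of $\Omega(\sqrt n)$ rounds. We also give a different linear-size reduction that preserves every LS+ refutation lower bound for constraints of bounded arity, up to a constant factor.

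## 1 Introduction

The LS+ method of Lovász and Schrijver [LS91] tightens a relaxation of a 0/1 program in rounds. Each round introduces a positive semidefinite matrix of products of variables and then projects it away. The version without semidefiniteness is called LS.

Buresh-Oppenheim et al. [BOGH+03] and Alekhnovich, Arora and Tourlakis [AAT05] prove that LS+ needs linearly many rounds to refute random XOR and SAT instances. Tulsiani and Worah [TW13] and Mori and Witmer [MW16] treat more general predicates. One would like to carry such bounds to other problems by reductions. This works in the Lasserre hierarchy, where a local reduction costs a constant factor in the level. Schoenebeck [Sch08] and Tulsiani [Tul09] obtain Vertex Cover gaps in this way, and Thapper and Živný [TZ18] use reductions to prove a dichotomy theorem.

Schoenebeck, Trevisan and Tulsiani [STT06] prove that a $7/6-\varepsilon$ gap for Vertex Cover survives linearly many rounds of LS+. They work directly on the FGLSS graph [FGL+96] of a 3XOR instance. As they explain, the bounds for formulas cannot simply be quoted, because the relaxation of the graph might be tighter than that of the formula. Feige and Ofek [FO06, Section 1.1] meet the same issue. They leave open how many rounds on a 3CNF formula are needed to match the Theta function of its FGLSS graph.

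Additional variables are known to strengthen cutting plane procedures in some settings [BDG17]. To our knowledge, however, it was not known whether this particular reduction ever saves more than a constant factor. We ask for which constraint languages it does.

### Our Results

We answer the question for all finite Boolean languages, with constants allowed in the instances (Theorem 5). The reduction preserves lower bounds only in degenerate cases: either one round refutes every unsatisfiable instance, or the vertices of the graph are just literals. For every other affine language, including the 3XOR language of [STT06], one round on the graph can replace $\Omega(\sqrt n)$ rounds on an instance with $n$ variables. For all the remaining languages, a constant number of rounds can replace $\Omega(n)$.

For 3SAT we get one round against $\Omega(n)$ rounds, together with the optimal ratio $7/8$ (Theorem 6). Thus the answer to the question of Feige and Ofek is $\Theta(n)$ in the worst case. The textbook reduction, with one triangle per clause, also fails to preserve lower bounds, although with weaker constants (Theorem 7).

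On the positive side, we give a linear-size reduction that preserves the lower bound for every instance of bounded arity (Theorem 8). A protection matrix sees only two variables at a time, so the new variables can be hidden from it by secret sharing. We use the protocol of Feige, Kilian and Naor [FKN94], with one constraint for the view of each party, in the spirit of [IKOS07]. This reduction is also a main tool in the classification.

As in [AAT05, STT06], our provers maintain a closure of the set of variables fixed so far. We also lift query lower bounds to round lower bounds, an idea used in [BHP10] and, with parity gadgets for Cutting Planes, in [FGI+21]. Our 3XOR instances use layered expanders, as in [GLN23], and the boundary expansion argument of [BSW01].

## 2 The Lovász–Schrijver Method

### 2.1 Definitions

For a convex set $K\subseteq[0,1]^n$, let $\mathrm{cone}(K)$ consist of the non-negative multiples of the vectors $(1,x)$ with $x\in K$.

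**Definition 1** *A point $x$ is in $N(K)$ if there is a symmetric matrix $Y$, indexed by $0,\dots,n$, whose row $Y_0$ and diagonal both equal $(1,x)$, and such that $Y_i$ and $Y_0-Y_i$ are in $\mathrm{cone}(K)$ for all $i$. We call $Y$ a* protection matrix. *If $Y$ can be chosen positive semidefinite, then $x\in N_+(K)$. The iterates are written $N^r(K)$ and $N_+^r(K)$.*

For a graph $G$, let $IS(G)$ be the set of $y\in[0,1]^V$ with $y_u+y_v\le1$ on every edge. Let $\mathrm{val}_r(G)$ be the maximum of $\sum_v y_v$ over $N_+^r(IS(G))$. The Vertex Cover relaxation after $r$ rounds has optimum $|V|-\mathrm{val}_r(G)$ [STT06, Lemma 2], so we work with independent sets. The following facts are standard; see [LS91].

**Fact 2**

1. *If $x\in N_+^{r+1}(K)$, then the rows $Y_i$ and $Y_0-Y_i$ express $x$ as an average of points of $N_+^r(K)$ whose $i$th coordinate is integral. These points agree with $x$ wherever $x$ is integral. We call this* splitting *on $x_i$.*
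2. *If a coordinate projection maps $K$ into $K'$, then it maps $N_+^r(K)$ into $N_+^r(K')$.*
3. *An inequality on at most $t$ vertices that holds for all independent sets of $G$ holds on $N^t(IS(G))$.*
4. *A positive semidefinite protection matrix for $IS(G)$ has non-negative entries. It is the Gram matrix of vectors with $|\mathbf b_0|=1$, $\mathbf b_0\cdot\mathbf b_v=|\mathbf b_v|^2$, and $\mathbf b_u\cdot\mathbf b_v=0$ on edges. The maximum of $\sum_v|\mathbf b_v|^2$ over all vectors satisfying these equations is $\vartheta(G)$. Hence $\mathrm{val}_1(G)\le\vartheta(G)$.*

An *instance* $\varphi$ is a list of $m$ constraints on Boolean variables. We write $\mathrm{Sat}(C)$ for the set of assignments to the variables of $C$ that satisfy $C$, and $\mathrm{opt}(\varphi)$ for the largest number of constraints that one assignment satisfies. The *direct relaxation* is
$$K_\varphi=\{x\in[0,1]^n:\ x|_C\in\mathrm{conv}\,\mathrm{Sat}(C)\text{ for every }C\}.$$
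For a CNF formula this is the usual linear program.

The *FGLSS graph* $G_\varphi$ has a vertex $(C,a)$ for every $a\in\mathrm{Sat}(C)$. Two vertices are adjacent when they disagree on a variable. Its independence number is $\alpha(G_\varphi)=\mathrm{opt}(\varphi)$. The *deficit* of $C$ at a point $y$ is $1-\sum_a y_{C,a}$. For vectors as in Fact 2(4), with $y_v=|\mathbf b_v|^2$, we have
$$1-\sum_a y_{C,a}=\Big|\mathbf b_0-\sum_a\mathbf b_{C,a}\Big|^2. \tag{1}$$

**Definition 3** *For an unsatisfiable $\varphi$, $\mathrm{rank}(\varphi)$ is the least $r$ with $N_+^r(K_\varphi)=\emptyset$, and $\mathrm{grank}(\varphi)$ is the least $r$ with $\mathrm{val}_r(G_\varphi)<m$.*

### 2.2 Provers

We use the prover-adversary argument of [BOGH+03, STT06] in the following form.

**Lemma 4** *Let $S_0,\dots,S_r\subseteq K$. Suppose that for every $t<r$ and $x\in S_t$ one of the following holds.*

1. *There is a positive semidefinite $Y$, with row $Y_0$ and diagonal equal to $(1,x)$, such that all $Y_i$ and $Y_0-Y_i$ are in $\mathrm{cone}(\mathrm{conv}\,S_{t+1})$.*
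2. *The point $x$ is the mean of a distribution on $\{0,1\}^n$ whose mean, conditioned on any one literal of positive probability, lies in $\mathrm{conv}\,S_{t+1}$.*

*Then $S_0\subseteq N_+^r(K)$.*

PROOF: The second condition implies the first, with $Y=\mathbf E[(1,z)(1,z)^T]$. The first gives $S_t\subseteq N_+^{r-t}(K)$ by downward induction and convexity. □

The distribution in the second condition need not be supported on solutions.

## 3 Overview of Our Results

A *language* $\Gamma$ is a finite set of non-empty Boolean relations of positive arity. In a $\Gamma$-*instance*, each constraint applies a relation of $\Gamma$ to variables and constants.

The language is *Horn* if all its relations are closed under coordinatewise AND, and *dual Horn* if they are closed under OR. It is *bijunctive* if they are all defined by 2CNF formulas, and *affine* if they are all defined by linear equations mod 2.

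Call a relation *transparent* if each of its tuples has a coordinate in which it differs from all the other tuples. For example, 1-in-3 is transparent, while 3OR and 3XOR are not. Call $\Gamma$ *safe* if $\mathrm{rank}(\varphi)=O(\mathrm{grank}(\varphi)+1)$ for all unsatisfiable $\Gamma$-instances.

**Theorem 5 (Classification)** *A language $\Gamma$ is safe if and only if it is Horn, dual Horn or bijunctive, or all its relations are transparent. If $\Gamma$ is not safe, then for infinitely many $n$ there is a $\Gamma$-instance $\varphi$ with $n$ variables, each occurring $O(1)$ times, such that:*

1. *if $\Gamma$ is affine, then $\mathrm{grank}(\varphi)\le1$ and $\mathrm{rank}(\varphi)=\Omega(\sqrt n)$;*
2. *if $\Gamma$ is not affine, then $\mathrm{val}_t(G_\varphi)\le(1-\delta)m$ and $\mathrm{rank}(\varphi)=\Omega(n)$, where $t$ and $\delta>0$ depend only on $\Gamma$.*

For 3XOR our instances use no constants, and every equation has three distinct variables. We do not know whether the exponent $1/2$ is optimal.

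**Theorem 6 (3SAT)** *For every $\varepsilon>0$ there is a $c>0$ such that, for all large $n$, there is a 3CNF formula $\varphi$ with $3n$ variables, each occurring $O(1/\varepsilon^2)$ times, for which*
$$(\tfrac12,\dots,\tfrac12)\in N_+^{\lfloor cn\rfloor}(K_\varphi)\qquad\text{and}\qquad \vartheta(G_\varphi)\le(7/8+\varepsilon)m .$$

A random assignment satisfies $7m/8$ clauses on average, and $3n$ rounds refute every unsatisfiable formula on $3n$ variables. So both the ratio and the order of the number of rounds are optimal.

The textbook reduction produces a graph $T_\varphi$ with one vertex per occurrence of a literal, a triangle on each clause, and edges between complementary literals.

**Theorem 7 (Triangles)** *There are constants $t$ and $\delta>0$ and, for all large $n$, a 3CNF formula $\varphi$ with $\Theta(n)$ variables and clauses such that $\mathrm{rank}(\varphi)=\Omega(n)$, while $\sum_v y_v\le(1-\delta)m$ holds on $N^t(IS(T_\varphi))$.*

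**Theorem 8 (A safe reduction)** *For every $k$ there is a linear-time reduction from instances $\varphi$ with $m$ constraints of arity at most $k$ to instances $\psi$ with $m'\le(k+3)m$ constraints of arity $O_k(1)$, such that:*

1. *$\alpha(G_\psi)\le m'-(m-\mathrm{opt}(\varphi))$, and $\alpha(G_\psi)=m'$ if $\varphi$ is satisfiable;*
2. *if $N_+^{kr}(K_\varphi)\ne\emptyset$, then $\mathrm{val}_r(G_\psi)\ge m'$.*

In particular, any instance with $\mathrm{opt}(\varphi)\le(1-\varepsilon)m$ that survives $kr$ rounds yields a Vertex Cover gap of $1+\Omega_k(\varepsilon)$ after $r$ rounds.

All our separations are built on the following graph. Its existence is standard, and we prove it in the Appendix.

**Lemma 9** *Let $D=gd\ge3$. There is a $\kappa\in(0,1)$ such that, for all large $n$, there is a bipartite graph $H$ with sides $L,R$ of size $n$, whose edges are partitioned into $g$ classes, each $d$-regular, with the following properties.*

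1. *The girth of $H$ exceeds 10.*
2. *Every subgraph with $s\le\kappa n$ vertices has at most $1.02s$ edges.*
3. *For every class $E_j$ and all vectors $\mathbf f_u$ of norm at most 1,*
$$\Big|\mathop{\mathbf E}_{(u,v)\in E_j}\mathbf f_u\cdot\mathbf f_v-\Big(\mathop{\mathbf E}_{u\in L}\mathbf f_u\Big)\cdot\Big(\mathop{\mathbf E}_{v\in R}\mathbf f_v\Big)\Big|\le\frac8{\sqrt d}.$$

We prove Theorem 6 in Section 4, Theorems 7 and 8 in Section 5, and Theorem 5 in Section 6.

## 4 The Separation for 3SAT

Take $H$ with $d=\lceil64/\varepsilon^2\rceil$ and eight classes, indexed by $(s,\sigma)\in\{0,1\}^2\times\{0,1\}$. We call the vertices of $L$ *hubs*. A hub $u$ has two variables $a_u,b_u$, and a vertex $v\in R$ has one variable $c_v$. For every edge $(u,v)$ of class $(s,\sigma)$, the formula $\varphi$ has the clause that forbids
$$(a_u,b_u)=s\ \text{ and }\ c_v=\sigma .$$

### 4.1 Some Intuition

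The graph treats $(a_u,b_u)$ as a single variable with four values. From this point of view the constraints are binary and lie on an expander, so a spectral argument refutes them.

The direct relaxation keeps no record of the correlation between $a_u$ and $b_u$ from one round to the next. When $c_v$ is fixed, the prover can satisfy the clause on $(u,v)$ by correlating $a_u$ with $b_u$, while leaving both unbiased. The effect of fixing a variable therefore stops after a few steps.

### 4.2 The Theta Function

**Lemma 10** $\vartheta(G_\varphi)\le(7/8+8/\sqrt d)\,m$.

PROOF: Take vectors as in Fact 2(4). For a hub $u$, the vectors of vertices that give different values to $(a_u,b_u)$ are orthogonal. So there are orthogonal projections $P_{u,s}$, summing over $s$ to the identity, such that the range of $P_{u,s}$ contains the vectors of all vertices that give the value $s$. Define $Q_{v,\sigma}$ in the same way for $c_v$.

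Let $C$ be the clause on an edge $(u,v)$ of class $(s,\sigma)$. Put $P=P_{u,s}$, $Q=Q_{v,\sigma}$ and $\mathbf w=\mathbf b_0-\sum_a\mathbf b_{C,a}$. Each non-zero $\mathbf b_{C,a}$ is an eigenvector of both $P$ and $Q$. At least one of the two eigenvalues is 0, because $a\ne(s,\sigma)$. Thus $PQ$ and $QP$ both annihilate $\mathbf b_0-\mathbf w$, and
$$P\mathbf b_0\cdot Q\mathbf b_0=P\mathbf w\cdot Q\mathbf w\le|\mathbf w|^2 .$$
By (1), the right-hand side is the deficit of $C$.

Let $\mathbf p_s=\mathbf E_uP_{u,s}\mathbf b_0$ and $\mathbf q_\sigma=\mathbf E_vQ_{v,\sigma}\mathbf b_0$. By Lemma 9(3), the average deficit in class $(s,\sigma)$ is at least $\mathbf p_s\cdot\mathbf q_\sigma-8/\sqrt d$. The eight numbers $\mathbf p_s\cdot\mathbf q_\sigma$ sum to $\mathbf b_0\cdot\mathbf b_0=1$. So the average deficit is at least $1/8-8/\sqrt d$. □

### 4.3 Closed Sets

This subsection applies to any graph from Lemma 9.

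A vertex set $Z$ is *closed* if it contains every path of length at most 10 whose ends are in $Z$. Let $\mathrm{cl}(T)$ be the smallest closed set containing $T$. A path *to* $Z$ is one that meets $Z$ only in its last vertex. Put $\tau=\lfloor\kappa n/(100D)\rfloor$.

**Lemma 11** *If $|T|\le\tau$, then $|\mathrm{cl}(T)|\le13|T|\le\kappa n/(5D)$. If $Z$ is closed, then every vertex outside $Z$ has at most one path of length at most 5 to $Z$.*

PROOF: We can build $\mathrm{cl}(T)$ by repeatedly adding a path with $j\le9$ new interior vertices and $j+1$ new edges. When the set has $s$ vertices, it spans at least $\frac{10}9(s-|T|)$ edges. The first time that $s>13|T|$, this exceeds $1.02s$, while $s\le22|T|\le\kappa n$. This contradicts Lemma 9(2).

For the second statement, two such paths with the same last vertex would contain a cycle of length at most 10. Two with different last vertices would contain a path violating closedness. □

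For a closed $Z$, let $W(Z)$ consist of $Z$ and all neighbors of $Z\cap L$. By Lemma 11, every vertex of $L\setminus Z$ has at most one neighbor in $W(Z)$.

**Lemma 12** *Fix disjoint subtrees of $H$ of diameter at most 4, called* groups. *Let $U\subseteq L$ be a set of at most $\kappa n/(5D)$ vertices outside the groups, all of whose neighbors lie in groups. Then $U$ can be ordered so that each $u$ has at most two* special *edges. Here an edge of $u$ is special if its group is also reached by another edge from $u$ or from an earlier vertex.*

PROOF: For a non-empty $U'\subseteq U$, call an edge from $U'$ *shared* if its group receives at least two edges from $U'$. It suffices to find a vertex of $U'$ with at most two shared edges, since we can put it last and recurse.

If there is none, then there are $e\ge3|U'|$ shared edges, and they reach $s\le e/2$ groups. Inside each of these groups, connect their endpoints by a minimal subtree. This uses at most $4e$ more edges. The resulting subgraph has at most $5e\le\kappa n$ vertices, and its edges outnumber its vertices by $e-|U'|-s\ge e/6$. Its ratio of edges to vertices is at least $31/30>1.02$, a contradiction. □

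### 4.4 The Prover Algorithm

**Lemma 13** $(\frac12,\dots,\frac12)\in N_+^\tau(K_\varphi)$.

PROOF: A *position* consists of a set $T$ and an assignment $\beta$ to the variables of $W=W(Z)$, where $Z=\mathrm{cl}(T)$. We require $\beta$ to satisfy all clauses whose hub is in $Z$. The point of the position agrees with $\beta$ and is $1/2$ elsewhere. It lies in $K_\varphi$, because each remaining clause has two variables equal to $1/2$. Let $S_t$ be the set of points of positions with $|T|\le t$. We verify the second condition of Lemma 4.

*The distribution.* To *tie* two variables of a clause is to require their literals in that clause to have opposite values. This satisfies the clause.

A *frontier* hub is a hub $u\notin Z$ with a neighbor in $W$. Tie $a_u$ to $b_u$ in the clause shared with that neighbor, and tie $b_u$ to $c_v$ in every other clause of $u$. By Lemma 11, no vertex outside $W$ is adjacent to two frontier hubs. So the ties divide the unassigned variables into classes, each with exactly two complementary solutions. Our distribution extends $\beta$ by choosing these solutions uniformly and independently.

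Conditioning on an assigned literal changes nothing. Conditioning on any other literal fixes one class $X$ and leaves all other means unchanged. There are three cases.

1. $X$ is the class of a frontier hub $w$.
2. $X=\{c_w\}$, where $w\in R\setminus W$ has no frontier neighbor.
3. $X=\{a_w\}$ or $X=\{b_w\}$, where $w\notin Z$ is a hub outside the frontier.

Call the variables of $W$ and $X$ *fixed* and the others *free*, and use the same words for vertices of $R$. Let $Z'=\mathrm{cl}(T\cup\{w\})$. We will give random values to the free variables so that each is a fair bit and all clauses with a hub in $Z'$ hold. Restricting to $W(Z')$, which contains the fixed variables, then writes the conditional mean as an average of points of $S_{t+1}$.

*The groups.* A hub is *anchored* if it has a free variable and also has a fixed variable or a fixed neighbor, which we call an *anchor*. Consider the subgraph induced by the anchored hubs and the free vertices of $R$. We claim that every anchored hub has exactly one anchor, and that every component of this subgraph is a tree with at most two hubs.

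In case 1, every anchor of a hub starts a path of length at most 4 from that hub to $Z$, avoiding the free vertices of $R$. By Lemma 11 the anchor is unique, and no free vertex is adjacent to two anchored hubs.

In cases 2 and 3, the anchored hubs are the frontier hubs and some *new* hubs: the neighbors of $w$ in case 2, and $w$ itself in case 3. No hub is of both kinds, so anchors are unique. Two frontier hubs have no common free neighbor. By the girth, neither do two new hubs. A common free neighbor of a new hub and a frontier hub gives a path of length at most 5 from $w$ to $Z$, so this happens at most once. The claim follows.

Take these components as groups. For a hub $u$ anchored at a neighbor, tie $a_u$ to $b_u$ in that clause, and tie $b_u$ to $c_v$ in its other clauses. In case 3, tie the free variable of $w$ to $c_v$ in every clause of $w$. In each group the ties form a tree on the free variables. So each group has two complementary solutions, and both satisfy all clauses of its hubs.

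*The other hubs.* Let $U$ be the set of hubs in $Z'$ with no fixed variable and no fixed neighbor. Process $U$ in the order given by Lemma 12. For each hub $u$:

- If a group reached by a special edge has no solution yet, choose one by a fair coin.
- Set $a_u$ by tying it to $c_v$ on the first special edge, and set $b_u$ in the same way on the second. If an edge is missing, use a fair coin.
- The other edges of $u$ reach distinct groups that have no solution yet. In each, choose the solution that ties $c_v$ to $a_u$.

Use fair coins for everything that remains. Every free variable now equals a fair coin or its complement, and all clauses with a hub in $Z'$ are satisfied. □

Lemmas 10 and 13 prove Theorem 6.

## 5 Reductions That Preserve Lower Bounds

### 5.1 Masked Extensions

**Definition 14** *An* extension *of $\varphi$ gives each constraint $C$ a private, possibly empty, set of new variables, and a distribution $\nu_{C,a}$ on their values for each $a\in\mathrm{Sat}(C)$. It defines an instance $\varphi^+$, in which $C$ is replaced by the constraint $C^+$ satisfied by the pairs $(a,\omega)$ with $\omega$ in the support of $\nu_{C,a}$.*

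*The extension is* masked *if every new variable $w$ of every $C$ satisfies one of the following conditions, as $a$ ranges over $\mathrm{Sat}(C)$.*

1. *$\mathbf E[w\mid a]$ is constant.*
2. *$\mathbf E[w\mid a]$ depends on only one coordinate of $a$, and $\mathrm{Cov}(w,w'\mid a)$ is a real affine function of $a$ for every new variable $w'$ of $C$.*

**Lemma 15** *Let $\varphi$ have arity at most $k$, and let $\varphi^+$ come from a masked extension. If $N_+^{kr}(K_\varphi)\ne\emptyset$, then $N_+^r(K_{\varphi^+})\ne\emptyset$.*

PROOF: For a new variable $w$, let $\ell_w$ be an affine function of at most one coordinate that agrees with $\mathbf E[w\mid a]$. Take it to be constant when possible. We identify $\ell_w$ with its coefficient vector.

A *position* at time $t$ consists of:

- a point $x\in N_+^{k(r-t)}(K_\varphi)$;
- a set of *opened* constraints, on whose variables $x$ is integral;
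- for each opened $C$, values $\omega_C$ in the support of $\nu_{C,x|_C}$.

Its point $\hat x$ extends $x$ by $\omega_C$ for opened constraints, and by $\ell_w(x)$ for the other new variables. For an unopened $C$, the restriction $x|_C$ is the mean of a distribution on $\mathrm{Sat}(C)$. Composing this distribution with $\nu_{C,a}$ shows that $\hat x\in K_{\varphi^+}$. Let $S_t$ be the set of these points. We verify the first condition of Lemma 4.

Fix a position with $t<r$, and let $Y$ be a protection matrix witnessing $x\in N_+^{k(r-t)}(K_\varphi)$. The rule defining $\hat x$ is a linear map $A$ with $A(1,x)=(1,\hat x)$. For each unopened $C$, split successively on its variables. This gives a random point $x^C\in N_+^{k(r-t-1)}(K_\varphi)$ that has mean $x$ and is integral on $C$. Let $\Sigma_C$ be the expectation, over $a=x^C|_C$, of the covariance matrix of $\nu_{C,a}$. Padding with zeroes, define
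$$\hat Y=AYA^T+\sum_{C\text{ unopened}}\Sigma_C .$$
This matrix is positive semidefinite, and $\hat Y_0=(1,\hat x)$.

For an old variable $x_i$, the two rows to be checked are $AY_i$ and $A(Y_0-Y_i)$. They are multiples of vectors $(1,z)$ with $z\in S_{t+1}$. For a new variable of an opened constraint, the two rows are $0$ and $(1,\hat x)$. In both cases the diagonal entry is correct.

Now let $w$ be a new variable of an unopened $C$. If $\ell_w$ is constant, put $x'=x^C$. If $\ell_w$ depends on $x_i$, obtain $x'$ by splitting on $x_i$ *using $Y$*, and then on the other variables of $C$. In both cases
$$\mathbf E\,x'=x\qquad\text{and}\qquad\mathbf E[\ell_w(x')(1,x')]=Y\ell_w .$$
Open $C$ with $\omega$ drawn from $\nu_{C,x'|_C}$, and let $z\in S_{t+1}$ be the point of the resulting position. Then $\mathbf E z=\hat x$. We claim that
$$\hat Y_w=\mathbf E[\omega_w\cdot(1,z)]. \tag{2}$$

Outside the new variables of $C$, the right-hand side of (2) agrees with $A\,\mathbf E[\ell_w(x')(1,x')]=AY\ell_w$, as required. At a new variable $w'$ of $C$ it equals
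$$\ell_{w'}^TY\ell_w+\mathbf E\,\mathrm{Cov}(w,w'\mid x'|_C).$$
The last term is $\Sigma_C(w,w')$. If $\ell_w$ is constant, this holds because $x'=x^C$. Otherwise the covariance is affine, and $x'$ and $x^C$ have the same mean.

This proves (2). It follows that $\hat Y_{ww}=\hat Y_{w0}$ and $\hat Y_0-\hat Y_w=\mathbf E[(1-\omega_w)(1,z)]$, which completes the verification. □

**Corollary 16** *In the setting of Lemma 15, suppose that $N_+^{kr}(K_\varphi)\ne\emptyset$. Let $\psi$ be an instance with $m'$ constraints, each of which is implied by some $C^+$ and uses only variables of that $C^+$.*

1. *Then $N_+^r(K_\psi)\neq\emptyset$.*
2. *Suppose also that, for each vertex $(B,a)$ of $G_\psi$, a new variable of the corresponding $C^+$ is the indicator that the variables of $B$ equal $a$. Then $\mathrm{val}_r(G_\psi)\ge m'$.*

PROOF: We apply Fact 2(2). The set $K_{\varphi^+}$ projects into $K_\psi$, which gives the first part. At a point of $K_{\varphi^+}$, the indicators of each $B$ sum to 1. Two indicators that disagree on a variable $z$ are at most $z$ and $1-z$. So the projection to the indicators lies in $IS(G_\psi)$ and has value $m'$. □

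### 5.2 A Masked Gadget for Every Constraint

Let $C$ be a constraint on $x=(x_1,\dots,x_j)$, and let $f$ be the indicator function of $\mathrm{Sat}(C)$. Introduce new variables forming strings $r,s,t,z\in\mathbb F_2^j$, two tables $h,M:\mathbb F_2^j\to\mathbb F_2$, and a bit $b$. Replace $C$ by the following $j+3$ constraints, which we call *views*.

- $V_i$, for $i\le j$, on $(x_i,r_i,s_i)$: $\ x_i=r_i+s_i$.
- $V_A$, on $(r,t,h,M)$: $\ M(u)=f(r+t+u)+h(u)$ for all $u$.
- $V_B$, on $(s,t,h,z,b)$: $\ z=s+t$ and $b=h(z)$.
- $V_E$, on $(M,z,b)$: $\ M(z)+b=1$.

Together they imply $1=M(z)+h(z)=f(r+s)=f(x)$. Conversely, given $x=a\in\mathrm{Sat}(C)$, every choice of $r,t,h$ extends uniquely to a solution. Let $\nu_{C,a}$ choose $r,t,h$ uniformly.

**Claim 17** *This extension is masked. It remains masked if we add more new variables, each a function of the variables of a single view.*

PROOF: Given $a$, the views $V_1,\dots,V_j$ are independent, and the law of $V_i$ depends only on $a_i$.

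The view $V_A$ is a fixed function of the uniform triple $(r,t,h)$, and $V_B$ is a fixed function of the uniform triple $(s,t,h)$. The view $V_E$ is a fixed function of $(M,z)$, which is uniform and independent of $(r,s)$. So the law of each of these three views does not depend on $a$, and its joint law with $V_i$ depends only on $a_i$.

Thus a function of $V_A$, $V_B$ or $V_E$ has constant mean. For a function of $V_i$, the mean and all covariances depend only on $a_i$, and every function of one bit is affine. □

PROOF OF THEOREM 8: Let $\psi$ consist of all the views. An assignment that violates $C$ violates one of the views of $C$, and a solution of $\varphi$ extends to a solution of $\psi$. This gives the first part. For the second, add the indicator of each satisfying assignment of each view as a new variable, and apply Claim 17 and Corollary 16(2). □

Call $\Gamma$ *universal* if every Boolean relation is a projection of the solution set of a $\Gamma$-instance.

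**Corollary 18** *Let $\Gamma$ be universal. For each constraint $C$ of arity at most $k$ there is a $\Gamma$-instance $\mathrm{Gad}(C)$ of size $O_{k,\Gamma}(1)$, on the variables of $C$ and private new variables, whose solutions project onto $\mathrm{Sat}(C)$. These gadgets have the following property. If $\varphi$ has arity at most $k$ and $\psi$ arises by replacing some of its constraints by their gadgets, then $N_+^{kr}(K_\varphi)\ne\emptyset$ implies $N_+^r(K_\psi)\ne\emptyset$.*

PROOF: Express each view by a $\Gamma$-instance, and choose its auxiliary variables as functions of the view. Apply Claim 17 and Corollary 16(1). □

In particular, the gadgets can be 3CNF formulas without constants.

### 5.3 From Queries to Rounds

Let $\Psi$ be a system of constraints of arity at most $k$ over a finite alphabet. We say that $\Psi$ *survives $q$ queries* if some strategy answers any $q$ adaptive queries to its variables without violating a constraint whose variables have all been answered.

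**Lemma 19** *For each letter $\sigma$, let $\mu_\sigma$ be a distribution on $\{0,1\}^j$. Suppose that these distributions have disjoint supports and the same mean. Form $\Phi$ by replacing each variable of $\Psi$ by a block of $j$ bits. Each constraint now requires its blocks to lie in the supports of letters that satisfy it. If $\Psi$ survives $q\ge k$ queries, then $N_+^{q-k}(K_\Phi)\ne\emptyset$.*

PROOF: A point of $S_t$ comes from a sequence of at most $t$ queries. Each queried block holds a string in the support of its answer, and every other block holds the common mean. For $t\le q-k$ this point is in $K_\Phi$: given a constraint, query its remaining variables and draw their blocks from the distributions of the answers.

For an unqueried $v$, let $\sigma_v$ be the answer that the strategy would give if $v$ were queried next. Draw the unqueried blocks independently from the distributions $\mu_{\sigma_v}$. Conditioning on a literal of block $v$ changes only that block. It gives an average of points of $S_{t+1}$ in which $v$ has been queried, so Lemma 4 applies. □

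### 5.4 The Triangle Reduction

PROOF OF THEOREM 7: Take $H$ with three classes and $d=10$. The system $\Psi$ gives each $v\in R$ a letter in $\{1,2,3\}$. For every $u\in L$ and every $i$, it requires at least 7 of the 10 neighbors of $u$ in class $i$ to have the letter $i$.

This system survives $\tau$ queries. If $T$ is the queried set and $Z=\mathrm{cl}(T)$, we maintain letters on $W(Z)\cap R$ that satisfy the constraints of $Z\cap L$. When $Z$ grows, order its new vertices in $L$ by Lemma 12, with the single vertices of $R$ as groups. At its turn, each has at most three neighbors that already have letters: one in the old $W(Z)$, and two on special edges. Give each of its other neighbors the class of the connecting edge. Choose any remaining letters arbitrarily.

Apply Lemma 19, with $\mu_i$ uniform on the $i$th unit vector of $\{0,1\}^3$ and its complement. For each block $v$, add the clauses
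$$x_{v,1}\vee x_{v,2}\vee x_{v,3}\qquad\text{and}\qquad\bar x_{v,1}\vee\bar x_{v,2}\vee\bar x_{v,3}.$$
Each is implied by an existing constraint, so the direct relaxation does not change. Replace the $3n$ other constraints by 3CNF gadgets. By Corollary 18, the resulting formula $\varphi$ has rank $\Omega(n)$.

In $T_\varphi$, let $y_{v,i}$ and $y'_{v,i}$ be the variables of the $i$th literals of the two clauses above. The deficit of a clause is 1 minus the sum over its triangle. Let $\Delta_{u,i}$ be the total deficit of the gadget of $(u,i)$ and of the 20 clauses on its blocks. Every independent set satisfies
$$\sum_{v:(u,v)\in E_i}(y_{v,i}+y'_{v,i})+7\Delta_{u,i}\ge7. \tag{3}$$
This is clear if $\Delta_{u,i}\ge1$. Otherwise the chosen literals extend to an assignment that satisfies the gadget, so seven of the blocks encode $i$. In each such block, one of the two clauses has its $i$th literal as its only true literal, and that literal must be chosen.

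By Fact 2(3), a constant number of rounds of LS derives (3) and the non-negativity of all deficits. Let $\Delta=m-\sum y$ be the total deficit. Each clause contributes to at most 30 of the $\Delta_{u,i}$. Summing the $3n$ inequalities (3) gives $20n+210\Delta\ge21n$. Hence $\Delta\ge n/210=\Omega(m)$. □

## 6 The Classification

### 6.1 Safe Languages

**Lemma 20** *If $\Gamma$ is Horn, dual Horn or bijunctive, or all its relations are transparent, then $\Gamma$ is safe.*

PROOF: Suppose that $\Gamma$ is Horn and $x\in K_\varphi$. On each constraint, $\lfloor x\rfloor$ is the AND of the satisfying assignments that average to $x$. So $\lfloor x\rfloor$ is a solution, and unsatisfiable instances have rank 0. The dual Horn case is symmetric.

In the bijunctive case, an unsatisfiable instance has an empty constraint, or else chains of implications from some $x_i$ to $\bar x_i$ and back. Then $x_i=1/2$ throughout $K_\varphi$, and the rank is at most 1.

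Suppose that all relations are transparent and have arity at most $k$. On $\mathrm{Sat}(C)$, the indicator of each assignment is a literal or a constant. These indicators form a masked extension, with all covariances zero. Corollary 16(2), with $\psi=\varphi$, gives $\mathrm{rank}(\varphi)\le k\cdot\mathrm{grank}(\varphi)$. □

### 6.2 Affine Languages

**Lemma 21** *If $\Gamma$ is affine and not bijunctive, then there are $\Gamma$-instances with $\Theta(n^2)$ variables, each occurring $O(1)$ times, that have $\mathrm{rank}=\Omega(n)$ and $\mathrm{grank}\le1$.*

PROOF: Take $H$ with one class and $d=5$, and identify both sides with $\{1,\dots,n\}$. The system $\Psi$ has variables $z_{t,u}\in\mathbb F_2$ for $0\le t\le n$. Its equations are the *inputs* $z_{0,u}=0$, the *output* $z_{n,1}=1$, and the *gates*
$$\sum_{v:(u,v)\in H}z_{t-1,v}+z_{t,u}=0\qquad(t\ge1).$$

*The system survives $\Omega(n)$ queries.* By Lemma 9(2), a set $U\subseteq L$ of size at most $\kappa n/6$ has at least $3.9|U|$ neighbors. At least $2\cdot3.9|U|-5|U|\ge2|U|$ of them have exactly one neighbor in $U$.

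For a set $F$ of gates, let $\partial F$ be the set of variables that occur an odd number of times in $F$, and let $F_t$ be the part of $F$ in layer $t$. If $|F|\le\kappa n/6$, then $\partial F$ has at least $2|F_t|-|F_{t-1}|$ variables in layer $t-1$. Hence $|\partial F|\ge|F|$.

Let $Q$ be the set of answered variables, with $|Q|\le\kappa n/12$. We begin with $Q=\{z_{n,1}\}$ and the answer 1. Put
$$\mathcal F(Q)=\{F:\ |F|\le\kappa n/6,\ \partial F\subseteq Q\}.$$
Its members have size at most $|Q|$, so it is closed under symmetric difference. We maintain that the answers on $\partial F$ sum to 0 for every $F\in\mathcal F(Q)$. Initially $\mathcal F(Q)=\{\emptyset\}$.

When a new variable $z$ is queried, check whether $z\in\partial F$ for some $F\in\mathcal F(Q\cup\{z\})$. If so, give the answer that $F$ requires. Any two such sets differ by a member of $\mathcal F(Q)$, so they require the same answer. If not, answer 0. No gate is ever violated.

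Suppose that $z$ gets the answer 1. We may take $F$ to be connected through shared variables, and $\partial F$ contains an earlier variable with answer 1. By induction, $z$ is linked to $z_{n,1}$ by a chain of gates from $\bigcup\mathcal F(Q)$, where $Q$ now includes $z$. A uniform member of $\mathcal F(Q)$ contains each gate of this union with probability $1/2$. So the union has at most $2|Q|<n$ gates, and $z$ is not in layer 0. Thus no input equation is violated either.

*The 3XOR instance.* Apply Lemma 19, encoding $z$ by a uniform pair $(x,x')$ with $x+x'=z$. Each constraint becomes $\sum_{i=1}^j(x_i+x_i')=c$, where $j\in\{1,6\}$. In a gate, list the pair from the upper layer last.

Introduce new variables $p_0,\dots,p_j$ and $p'_1,\dots,p'_{j-1}$, and write $p_0'=p_0$ and $p'_j=p_j$. Replace the constraint by the equations
$$p_{i-1}+x_i+p_i=0,\qquad p'_{i-1}+x'_i+p'_i=c_i\qquad(1\le i\le j),$$
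where $c_j=c$ and the other $c_i$ are 0. Given a satisfying assignment, a uniform $p_0$ determines all new variables and makes each of them uniform. The extension is therefore masked. By Corollary 16(1), the resulting 3XOR instance has rank $\Omega(n)$.

*One round on the graph.* Suppose that $\mathrm{val}_1\ge m$. By (1), $\sum_a\mathbf b_{C,a}=\mathbf b_0$ for every $C$. So for any $C$ and $C'$, the numbers $\mathbf b_{C,a}\cdot\mathbf b_{C',a'}$ form a probability distribution on consistent pairs $(a,a')$.

For a variable $x$ of $C$, put $\xi_x=\sum_a(-1)^{a(x)}\mathbf b_{C,a}$. This is a unit vector, and for a variable $x'$ of $C'$,
$$\xi_x\cdot\xi_{x'}=\mathbf E\,(-1)^{a(x)+a'(x')}.$$
It follows that $\xi_x$ does not depend on $C$. Also, $\xi_x=(-1)^e\xi_{x'}$ exactly when $a(x)+a'(x')=e$ with probability 1.

This gives a propagation rule. Suppose that $C$ and $C'$ each imply an equation on three variables, and pair up those variables. If two of the pairs have vectors that are equal up to sign, then so does the third, with the sign dictated by the two equations.

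For each input, the rule gives $\xi_x=\xi_{x'}$. For a gate with $\xi_{x_i}=\xi_{x_i'}$ for all $i<j$, it gives $\xi_{p_i}=\xi_{p'_i}$ successively, and then $\xi_{x_j}=\xi_{x'_j}$. By induction on the layer, $\xi_x=\xi_{x'}$ for every encoded variable. But for the output the rule gives $\xi_x=-\xi_{x'}$, a contradiction.

*Other affine languages.* Some $P\in\Gamma$ is not defined by equations on at most two variables. The linear forms that are constant on $P$ are spanned by those of minimal support, so one of minimal support involves a set $J$ of at least three coordinates. By minimality, the projection of $P$ to $J$ is a hyperplane. Substitute 0 for all but three coordinates of $J$, and use new variables outside $J$. We get one constraint whose projection is $x+y+z=b$, for some fixed $b$.

Substituting a constant in it defines negation. So we obtain the other right-hand side by using a negated copy $\bar z$ of $z$. On the solutions of a three-variable equation, the new variables can be chosen as $\mathbb F_2$-affine functions. Every such function is a literal or a constant, so this extension is masked and the rank remains $\Omega(n)$. The propagation argument is unchanged, since $\xi_{\bar z}=-\xi_z$. □

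### 6.3 Universal Languages

We need a simple coupling.

**Claim 22** *Let $\pi,\pi'$ be distributions on $\mathbb Z_q$ with all probabilities at most $1/4$. They have a coupling $(c,c')$ with $c\ne c'$ and $\Pr[c=i,c'=j]\le2\pi(i)\pi'(j)$.*

PROOF: Give $(i,j)$ capacity $2\pi(i)\pi'(j)$ if $i\ne j$, and 0 otherwise. By the max-flow min-cut theorem, it suffices that every $A\times B$ has capacity at least $a+b-1$, where $a=\pi(A)$ and $b=\pi'(B)$. We may assume $a+b>1$ and, by symmetry, $a>1/2$. The capacity is then at least $2ab-b/2\ge ab\ge a+b-1$. □

**Lemma 23** *If $\Gamma$ is universal and contains a relation $P$ that is not transparent, then there are $\Gamma$-instances as in Theorem 5(2).*

PROOF: Choose $p\in P$ that agrees in each coordinate with some other tuple of $P$. Put $q=32|P|\ge64$. Take $H$ with classes indexed by $\mathbb Z_q$ and with $d=256q^4$.

The instance $\Phi$ has a block of variables $x_{u,i}$ for every vertex $u$ and every $i\in\mathbb Z_q$. It has three kinds of constraints.

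- Each block satisfies $P$.
- At each vertex $u$, exactly one block equals $p$. Its index is the *color* of $u$.
- On each edge $(u,v)$ of class $j$, there is no $i$ with $x_{u,i}=x_{v,i+j}=p$.

Obtain $\varphi$ by replacing the vertex and edge constraints by their gadgets.

*The lower bound.* By Corollary 18, it suffices to show that $N_+^\tau(K_\Phi)\ne\emptyset$. To *encode* the color $i$ at a vertex, set block $i$ to $p$, and draw the other blocks independently and uniformly from $P\setminus\{p\}$.

A position at time $t$ has a set $T$ with $|T|\le t$, and an assignment to the blocks of $Z=\mathrm{cl}(T)$ that satisfies the constraints inside $Z$. It also has a distribution $\pi_u$ on colors for each $u\notin Z$. If $u$ has no neighbor in $Z$, then $\pi_u$ is uniform. Otherwise the neighbor is unique, and we require $\pi_u$ to be at most $2/q$ everywhere and to vanish on the color which that neighbor forbids.

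Independently for each $u\notin Z$, draw a color from $\pi_u$ and encode it. The point of the position is the mean of this distribution. It lies in $K_\Phi$. This is immediate except for edges with both ends outside $Z$, where we use Claim 22 after shifting the colors.

Condition on a literal in block $i$ of a vertex $w\notin Z$. Only the law at $w$ changes. If the literal is true at $p$, then it has probability at least $1/|P|$ under every color, by the choice of $p$. If it is false at $p$, then the color is merely conditioned to differ from $i$. In both cases each color of $w$ now has probability at most $2|P|/q\le1/4$.

Let $Z'=\mathrm{cl}(T\cup\{w\})$. By Lemma 9(2), every non-empty subgraph on vertices of $Z'$ has a vertex of degree at most 2. So we can order $Z'\setminus Z$, starting with $w$, so that every other vertex has at most three earlier neighbors.

Reveal the vertices in this order. To reveal $u$, draw its color and blocks from its current law. For each unrevealed neighbor $v$, couple the two color laws by Claim 22 so as to satisfy the edge. Then replace $\pi_v$ by its conditional law given the color drawn.

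Each step preserves the expectation of the point. It at most doubles the probabilities at a neighbor, and it keeps forbidden colors at probability 0. An unrevealed vertex has at most four neighbors that are revealed or in $Z$. Its probabilities therefore stay at most $16/q\le1/4$, so Claim 22 always applies. Vertices outside $Z'$ have at most one neighbor in $Z'$, so we end in a position at time $t+1$. This verifies the second condition of Lemma 4.

*The upper bound.* Let $[u,i]$ be the vertex of $G_\varphi$ that assigns $p$ in the constraint $P(x_{u,i})$. For a vertex or edge constraint $C$, let $\Delta_C$ be the total deficit of $\mathrm{Gad}(C)$ and of the $P$-constraints on the blocks of $C$. Independent sets satisfy
$$\sum_i y_{[u,i]}\ge1-\Delta_u,\qquad y_A+y_B\le1+\Delta_C,$$
where $A$ and $B$ are any two vertices of the form $[u,i]$ that $C$ forbids together. For a suitable constant $t$, these inequalities and the non-negativity of deficits hold on $N^{t-1}(IS(G_\varphi))$.

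Let $y\in N_+^t(IS(G_\varphi))$, with protection matrix $Y$. Homogenize the second inequality and apply it to the row $Y_A$. Since $\Delta_C$ is non-negative on $Y_0-Y_A$, we get
$$\mathbf b_A\cdot\mathbf b_B\le\Delta_C(Y_A)\le\Delta_C(y). \tag{4}$$
Together with the first inequality, this gives $|\mathbf b_0-\sum_i\mathbf b_{[u,i]}|^2\le q^2\Delta_u(y)$.

Let $\eta$ be the largest of the averages of $\Delta_C(y)$ over $L$, over $R$ and over the edges. Let $\mathbf f_L$ and $\mathbf f_R$ be the averages of $\sum_i\mathbf b_{[u,i]}$ over the two sides. Both are within $q\sqrt\eta$ of $\mathbf b_0$, so
$$\mathbf f_L\cdot\mathbf f_R\ge1-2q\sqrt\eta-q^2\eta .$$
On the other hand, apply Lemma 9(3) and (4) to each class $j$ and each pair of colors $(i,i+j)$. Summing gives
$$\mathbf f_L\cdot\mathbf f_R\le q^2\eta+8q^2/\sqrt d=q^2\eta+\tfrac12 .$$
Hence $\eta\ge1/(25q^2)$. Each constraint of $\varphi$ contributes to at most $D+1$ of the $\Delta_C$. So the total deficit is at least $\eta n/(D+1)=\Omega(m)$. □

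### 6.4 Putting Everything Together

PROOF OF THEOREM 5: The listed languages are safe by Lemma 20. Let $\Gamma$ be any other language. If it is affine, then it is not bijunctive, and Lemma 21 applies.

Otherwise $\Gamma$ is not Horn, dual Horn, bijunctive or affine. Schaefer [Sch78, Theorem 3.0] proves that such a language defines every Boolean relation by conjunction, constants and existential quantification. So $\Gamma$ is universal. It contains a relation that is not transparent, and Lemma 23 applies.

In both cases grank is bounded and rank is not, so $\Gamma$ is not safe. □

## A Appendix: Proof of Lemma 9

Let each class be the union of $d$ uniformly random perfect matchings between $L$ and $R$, all independent. This is a random lift of the multigraph with two vertices and $D$ parallel edges. The numbers of cycles of lengths $2,\dots,10$ converge jointly to independent Poisson variables [GJR10]. So the first property holds with probability bounded away from zero. We show that the other two fail with probability $o(1)$.

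Fix a set of $s\le n/2$ vertices. At most $Ds$ matching edges leave its part in $L$. When these are exposed one at a time, each lands in the set with conditional probability at most $2s/n$. The probability that some set of size $s$ spans more than $1.02s$ edges is therefore at most
$$\binom{2n}s2^{Ds}\Big(\frac{2s}n\Big)^{1.02s}\le\Big(C_D\,(s/n)^{0.02}\Big)^s,$$
where $C_D$ depends only on $D$. Choose $\kappa\le1/2$ with $C_D\kappa^{0.02}\le1/2$. For $s\le\kappa n$ the $s$th term is at most $2^{-s}$, and each fixed term tends to zero. So the sum is $o(1)$.

For $A\subseteq L$ and $B\subseteq R$, the number of edges of one class between $A$ and $B$ is a sum of $d$ independent hypergeometric variables. By Hoeffding's comparison of sampling with and without replacement [Hoe63], it deviates from its mean $d|A||B|/n$ by more than $n\sqrt d$ with probability at most $2e^{-2n}$. A union bound over the $g4^n$ choices shows that, with probability $1-o(1)$, no such deviation occurs.

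The expression in the third property is then at most $1/\sqrt d$ for scalars $\mathbf f_u\in\{0,1\}$, and at most $4/\sqrt d$ for scalars in $\{-1,1\}$. Grothendieck's inequality says that passing from signs to vectors of norm at most 1 increases the maximum of a bilinear form by a factor less than 2 (see [AN06]). This gives $8/\sqrt d$. □
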